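# When does the fixed-point method for TDoA localization converge? A sharp threshold and a one-term repair

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gur, Amar and Sabach derived a fixed-point (FP) method for the non-convex and non-smooth least squares problem of Time-Difference-of-Arrival (TDoA) localization, and left it without a convergence guarantee. We ask for which measurements it has one. Suppose that the sensors are not collinear and that the reference is the sensor of first arrival. If the sum of the measured range differences is at most the sum of the distances from the reference to the other sensors, then FP decreases the objective, and each run converges to a critical point or tends to infinity. This threshold cannot be raised for any array, and no larger step-size works for all arrays. One extra term in the step-size gives the same guarantee for all measurements and all positive definite weightings. If the sensors affinely span the space, then for almost all measurements and starting points, a run of this method that does not tend to infinity converges linearly to a strict local minimizer.

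*Keywords:* Fixed-point method; Global convergence; Non-convex optimization; Non-smooth optimization; Time difference of arrival

## 1. Introduction

In TDoA localization, a source is located from the times at which its signal reaches $N$ synchronized sensors. Fitting the differences of these times by least squares (LS) gives an objective that is not convex, not coercive, and in general not differentiable at the sensors.

Gur, Amar and Sabach [1] proposed two direct solvers for this problem. The first, FP, rearranges the stationarity equation and turns out to be gradient descent with step-size $1/(2(N-1))$. Since the gradient is discontinuous, the usual convergence theory does not apply. This motivated their second solver, T-NAM, whose bounded runs provably converge to critical points. Yet in most of their experiments FP does about as well as T-NAM.

We ask whether the step-size produced by this rearrangement has a meaning, and which property of the measurements governs the behavior of FP. We find that the step-size is the largest one that is safe for all arrays, and that FP can oscillate only when one scalar inequality is violated.

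The rest of this section gives the setting and related work. Section 2 splits the objective into a smooth part and a sum of distances. Section 3 uses the splitting to repair FP, and Section 4 proves convergence. Section 5 studies the failures of the original method, and Section 6 concludes.

### 1.1. Problem formulation

The following assumption is in force throughout.

**Assumption 1.** We have $n\ge2$, and the sensors $p_1,\dots,p_N\in\mathbb R^n$ are distinct and not collinear.

Let $\Omega=\mathbb R^n\setminus\{p_1,\dots,p_N\}$, which is connected, and write
$$r_i(s)=\|s-p_i\|,\qquad u_i(s)=\frac{s-p_i}{r_i(s)},\qquad D_{ij}=\|p_i-p_j\|,\qquad \nu_{ij}=\frac{p_j-p_i}{D_{ij}}.$$
We take the propagation speed to be one. Given arrival times $t\in\mathbb R^N$, put $d_i=t_i-t_1$ and $f_i=r_i-r_1-d_i$. The problem studied in [1] is
$$\min_{s\in\mathbb R^n}\ F(s)=\frac12\sum_{i=2}^Nf_i(s)^2. \tag{LS}$$
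There, sensor 1 is the sensor of first arrival, so that $d_i\ge0$. The FP method, defined as long as $s^k\in\Omega$, is
$$s^{k+1}=s^k-\frac{1}{2(N-1)}\nabla F(s^k). \tag{FP}$$

We also treat the weighted objective $\frac12f^T\Sigma^{-1}f$ for any positive definite $\Sigma$. This covers maximum likelihood estimation under Gaussian noise with a known nonsingular covariance. It can be written as
$$F(s)=\tfrac12\,(r(s)-t)^TQ\,(r(s)-t), \tag{WLS}$$
where $Q$ is positive semi-definite and its kernel is spanned by $\mathbf 1=(1,\dots,1)$. For $i\ne j$ set $w_{ij}=-Q_{ij}$, so that $x^TQx=\sum_{i<j}w_{ij}(x_i-x_j)^2$. These weights may be negative. With $a^+=\max\{a,0\}$, let
$$W=\sum_{i<j}w_{ij}^+.$$
For (LS), $w_{1i}=1$, the other weights vanish, and $W=N-1$.

As in [1], a point $s$ is *critical* if $0\in\partial F(s)$, where $\partial$ is the limiting sub-differential. "Almost every" and "null" refer to Lebesgue measure.

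### 1.2. Existing works

#### 1.2.1. Direct solvers

R-means [2] and SOLVIT [3] are majorization-minimization methods for the TDoA problem, and limit points of SOLVIT are critical. The strongest guarantee from an arbitrary start that we know of is that of T-NAM [1]: a bounded run converges to a critical point of (LS). It uses an inner loop whose length grows geometrically. It gives no rate and does not exclude saddle points. For range measurements, where the objective is coercive, a fixed-point method was analyzed in [4].

When $|d_i|\le D_{1i}$ for every $i$, an auxiliary-variable argument of the kind used in [2] bounds each term of (LS) by a quadratic of curvature 4. We do not claim this bound as new. It gives sufficient decrease for *half* the FP step. Doubling a majorization step is a classical device in multidimensional scaling [5]. It preserves monotonicity, but by itself gives no sufficient decrease.

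#### 1.2.2. Local results

Liu, Pun and So [6] proved local strong convexity of the TDoA likelihood under assumptions on the noise, which gives convergence rates from a good initial point. Zeng et al. [7] obtained an asymptotically efficient estimator by refining a consistent one. Pun and So [8] studied the isolation of critical points for range measurements. The set where the TDoA map loses rank, which needs separate treatment in our Lemma 3, is described for three planar sensors in [9].

#### 1.2.3. Ideas from other problems

Our repair borrows the majorization behind Weiszfeld's method [10], and we handle the sensors as Kuhn [11] and Vardi and Zhang [12] do in the Fermat–Weber problem. The finite-length argument is that of Absil, Mahony and Andrews [13], with the non-smooth Łojasiewicz inequality of [14]. Avoidance of saddle points follows the approach of [15]. Our iteration need not be a local diffeomorphism, so we use that its Jacobian is nonsingular almost everywhere, as in [16].

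### 1.3. Our contributions

1. We show that the (LS) objective is a smooth convex function, independent of the measurements, plus a signed sum of distances to the sensors (Theorem 1).
2. We introduce a guarded method, G-FP, with no inner loop and no parameters. For every instance of (WLS), each run tends to infinity or converges to a critical point (Theorem 2). For affinely spanning sensors and almost all data and starts, any finite limit is a strict local minimizer and the rate is linear (Theorem 3).
3. For (LS) with $d_i\ge0$, G-FP coincides with FP on $\Omega$ whenever
$$\sum_{i=2}^Nd_i\ \le\ \sum_{i=2}^N\|p_i-p_1\|. \tag{1}$$
Hence FP itself has these guarantees under (1), and in particular for all noise-free data (Corollary 1).
4. For every array, there are data violating (1) by an arbitrarily small amount for which no FP run converges. Also, no step-size above $1/(2(N-1))$ works for all arrays (Theorem 4).
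5. Under independent Gaussian noise of level $\sigma$, FP oscillates with probability of exact order $\sigma^n$, if the source has a bounded density that is bounded below near a sensor (Theorem 5).

**Table 1.** Guarantees for bounded runs. "Generically" refers to the hypotheses of Theorem 3(ii).

| Method | Problem | Inner loop | Guarantee |
|---|---|---|---|
| SOLVIT [3] | (LS) | no | limit points are critical |
| T-NAM [1] | (LS), $d_i\ge0$ | yes | convergence to a critical point |
| FP, this work | (LS), $d_i\ge0$ and (1) | no | convergence to a critical point; generically linear, to a strict local minimizer |
| G-FP, this work | (WLS), all data | no | same as the previous row |

## 2. A splitting of the TDoA objective

The building block is the function
$$h_{ij}(s)=\tfrac12\big(r_i(s)-r_j(s)\big)^2+D_{ij}\big(r_i(s)+r_j(s)\big).$$
Both summands have kinks at $p_i$ and $p_j$, and the first is not convex. The next lemma, proved in Appendix A, shows that the sum has neither defect.

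**Lemma 1.** *The function $h_{ij}$ is convex and differentiable on $\mathbb R^n$, with a 4-Lipschitz gradient. On $\Omega$,*
$$0\preceq\nabla^2h_{ij}\preceq\Big(4-\tfrac1{12}\|u_i+u_j\|^4\Big)I\qquad\text{and}\qquad\|u_i+u_j\|\ge\|u_i-\nu_{ij}\|.$$

Define
$$\Phi=\sum_{i<j}w_{ij}h_{ij},\qquad \kappa_j=\sum_{i\ne j}w_{ij}(t_i-t_j-D_{ij}),\qquad \rho=\frac1{12}\inf_{\Omega}\sum_{i<j}w_{ij}^+\|u_i+u_j\|^4.$$
Of these, only the numbers $\kappa_j$ depend on $t$.

**Theorem 1.** *The objective of (WLS) satisfies*
$$F(s)=\Phi(s)+\sum_{j=1}^N\kappa_j\|s-p_j\|+\tfrac12t^TQt. \tag{2}$$
*The function $\Phi$ has a Lipschitz gradient on $\mathbb R^n$, and it is convex if all $w_{ij}\ge0$. Moreover, $0<\rho\le4W/3$, we have $\nabla^2\Phi\preceq(4W-\rho)I$ on $\Omega$, and for all $s,\delta\in\mathbb R^n$,*
$$\Phi(s+\delta)\le\Phi(s)+\nabla\Phi(s)^T\delta+\frac{4W-\rho}{2}\|\delta\|^2. \tag{3}$$
*For (LS), $\rho\ge\frac13(N-1)(1-\|\bar\nu\|)^2$, where $\bar\nu$ is the average of $\nu_{12},\dots,\nu_{1N}$.*

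**Proof.** We have $F=\frac12r^TQr-(Qt)^Tr+\frac12t^TQt$, where
$$\tfrac12r^TQr=\Phi-\sum_j\Big(\sum_{i\ne j}w_{ij}D_{ij}\Big)r_j,\qquad (Qt)_j=\sum_{i\ne j}w_{ij}(t_j-t_i).$$
This gives (2). The Lipschitz and convexity claims follow from Lemma 1. So does the Hessian bound, because terms with $w_{ij}<0$ are concave. Integration gives (3) for segments in $\Omega$, and continuity gives it for all segments. The bound $\rho\le4W/3$ holds since $\|u_i+u_j\|\le2$.

To see that $\rho>0$, consider the graph of pairs with $w_{ij}>0$. If $x$ is the indicator vector of a nonempty proper set of sensors, then $x^TQx>0$ is the total weight of the pairs leaving that set. Hence the graph is connected. As the sensors are not collinear, it has two adjacent edges $\{i,j\}$ and $\{i,l\}$ that are not parallel. By Lemma 1,
$$\|u_i+u_j\|+\|u_i+u_l\|\ge\|\nu_{ij}-\nu_{il}\|>0$$
throughout $\Omega$, so $\rho>0$. For (LS), the stated bound follows from Lemma 1 and
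$$\sum_{i\ge2}\|u_1-\nu_{1i}\|^4\ge\frac1{N-1}\Big(\sum_{i\ge2}\|u_1-\nu_{1i}\|^2\Big)^2\ge4(N-1)(1-\|\bar\nu\|)^2.\qquad\square$$

**Remark 1.** For (LS),
$$\kappa_1=\sum_{i\ge2}(d_i-D_{1i}),\qquad \kappa_i=-d_i-D_{1i}\quad(i\ge2). \tag{4}$$
If $d_i\ge0$, then every distance term in (2) is concave except possibly the first, and (1) says that this one is concave too. In that case $F$ has a quadratic upper bound of curvature $L=4(N-1)-\rho$. The FP step-size is then strictly below $2/L$, although $\nabla F$ is discontinuous.

Theorem 1 also describes $F$ at the sensors. The function $F-\kappa_jr_j$ is continuously differentiable near $p_j$. Let $g_j$ be its gradient at $p_j$, and let $\mathcal B$ and $\mathcal S$ be the closed unit ball and the unit sphere. Then
$$\partial F(p_j)=\begin{cases}g_j+\kappa_j\mathcal B,&\kappa_j\ge0,\\ g_j+\kappa_j\mathcal S,&\kappa_j<0.\end{cases} \tag{5}$$

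## 3. The guarded fixed-point (G-FP) algorithm

Only the terms of (2) with $\kappa_j>0$ can spoil descent. We account for them as in Weiszfeld's method, by setting
$$B(s)=\sum_{j:\,p_j\ne s}\frac{\kappa_j^+}{r_j(s)},\qquad M(s)=2W+B(s).$$
For $s\in\Omega$ let $\xi(s)=\nabla F(s)$. At a sensor let
$$\xi(p_j)=(\|g_j\|-\kappa_j)^+\,v_j,$$
where $v_j=g_j/\|g_j\|$, or $v_j$ is a fixed unit vector if $g_j=0$. By (5), $\xi(s)\in\partial F(s)$ for every $s$.

**Algorithm 1** (G-FP).

1. Choose $s^0\in\mathbb R^n$ and compute $\kappa_1,\dots,\kappa_N$.
2. For $k\ge0$, set $s^{k+1}=s^k-\xi(s^k)/M(s^k)$.

**Remark 2.** For (LS) with $d_i\ge0$ and $s^k\in\Omega$, the update is
$$s^{k+1}=s^k-\frac{\nabla F(s^k)}{2(N-1)+\kappa_1^+/\|s^k-p_1\|}.$$
It differs from FP by one term and has the same $\mathcal O(nN)$ cost. For (WLS), each iteration also needs one multiplication by $Q$.

## 4. Global convergence of G-FP and FP

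Let $P$ be the matrix with rows $p_i^T$, and let
$$F_\infty=\min_{\|v\|=1}\tfrac12(Pv+t)^TQ(Pv+t)$$
be the error of the best plane-wave fit to the data.

**Theorem 2.** *Let $\{s^k\}$ be generated by G-FP for (WLS), with any $t$ and any $s^0$. Then*
$$F(s^k)-F(s^{k+1})\ge\tfrac\rho2\|s^{k+1}-s^k\|^2\qquad\text{for all }k\ge0.$$
*Either $\|s^k\|\to\infty$, or the sequence has finite length and converges to a critical point of $F$. The second alternative holds if $F(s^k)<F_\infty$ for some $k$.*

**Theorem 3.** *Fix the sensors and $Q$.*

*(i) For every $t$ and almost every $s^0$, no iterate of G-FP is a sensor.*

*(ii) Suppose that the sensors affinely span $\mathbb R^n$. For almost every $t$ and almost every $s^0$, either $\|s^k\|\to\infty$, or there are a strict local minimizer $\bar s$ of $F$ and $q<1$ such that $\|s^{k+1}-\bar s\|\le q\|s^k-\bar s\|$ for all large $k$.*

In the plane, the spanning hypothesis is already part of Assumption 1. The proofs rest on two propositions.

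**Proposition 1** (Sufficient decrease). *Let $s\in\mathbb R^n$ and $\delta=-\xi(s)/M(s)$. Then*
$$F(s)-F(s+\delta)\ \ge\ \frac{\rho+B(s)}2\|\delta\|^2\ \ge\ \frac{\rho}{4W}\|\xi(s)\|\,\|\delta\|.$$

**Proof.** We may assume that $\xi(s)\ne0$. If $s\ne p_j$, convexity and the inequality $a\le(a^2+r_j(s)^2)/(2r_j(s))$ give
$$0\le r_j(s+\delta)-r_j(s)-u_j(s)^T\delta\le\frac{\|\delta\|^2}{2r_j(s)}.$$
If $s=p_j$, then $\delta$ is a positive multiple of $-v_j$. So $r_j(s+\delta)=-v_j^T\delta$, while $\xi(s)=g_j-\kappa_jv_j$. In both cases, (2) and (3) yield
$$F(s+\delta)\le F(s)+\xi(s)^T\delta+\frac{4W-\rho+B(s)}2\|\delta\|^2.$$
Substituting $\xi(s)=-(2W+B(s))\delta$ gives the first inequality. Since $\rho\le2W$, we have $\rho+B\ge\frac{\rho}{2W}M$, which gives the second. $\square$

**Proposition 2** (Behavior near a convex kink). *If $\kappa_j>0$, then*
$$\lim_{s\to p_j,\ s\ne p_j}\frac{r_j\big(s-\xi(s)/M(s)\big)}{r_j(s)}=\frac{\|g_j\|}{\kappa_j}.$$

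**Proof.** Near $p_j$, write $\xi(s)=G(s)+\kappa_j(s-p_j)/r_j(s)$ and $M(s)=M_0(s)+\kappa_j/r_j(s)$. Here $G(s)\to g_j$ and $M_0$ is bounded. The ratio equals
$$\frac{\|M_0(s)(s-p_j)-G(s)\|}{M_0(s)r_j(s)+\kappa_j},$$
which has the stated limit. $\square$

We use the Łojasiewicz inequality [14, Theorem 3.1] in the following form. If $F$ is continuous and semi-algebraic, as ours is, then for every $\bar s$ there are a ball $V$ centered at $\bar s$ and constants $C>0$ and $\theta\in[0,1)$ such that
$$|F(s)-F(\bar s)|^\theta\le C\|\zeta\|\qquad\text{if }s\in V,\ F(s)\ne F(\bar s),\ \zeta\in\partial F(s). \tag{6}$$
At a non-critical point this holds with $\theta=0$, because the graph of $\partial F$ is closed.

**Proof of Theorem 2.** The decrease follows from Proposition 1. As $\|s\|\to\infty$, we have $r_i(s)=\|s\|-p_i^Ts/\|s\|+o(1)$. Since $Q\mathbf 1=0$, it follows that $\liminf_{\|s\|\to\infty}F(s)=F_\infty$. So the sequence is bounded if some $F(s^k)<F_\infty$.

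Suppose now that $\|s^k\|\not\to\infty$, and let $\bar s$ be a cluster point. Then $F(s^k)$ decreases to $F(\bar s)$. If this value is reached, the sequence is eventually constant. Otherwise put $\phi_k=(F(s^k)-F(\bar s))^{1-\theta}$. Whenever $s^k\in V$, concavity of $a\mapsto a^{1-\theta}$, (6) and Proposition 1 give
$$\phi_k-\phi_{k+1}\ge(1-\theta)\frac{F(s^k)-F(s^{k+1})}{C\|\xi(s^k)\|}\ge c\,\|s^{k+1}-s^k\|,\qquad c=\frac{(1-\theta)\rho}{4WC}.$$
Choose $K$ such that $\|s^K-\bar s\|+\phi_K/c$ is smaller than the radius of $V$. By induction, all later iterates lie in $V$, and their total length is at most $\phi_K/c$. Hence $s^k\to\bar s$.

It remains to show that $\bar s$ is critical. If $\bar s$ is not a sensor $p_j$ with $\kappa_j>0$, then $M(s^k)$ is bounded. Thus $\xi(s^k)\to0$, and $0\in\partial F(\bar s)$ by closedness.

If $\bar s=p_j$ and $\kappa_j>0$, suppose that $\|g_j\|>\kappa_j$. The step from $p_j$ is a fixed nonzero vector, so $s^k=p_j$ only finitely often. By Proposition 2, $r_j(s^k)$ is then eventually positive and increasing, a contradiction. So $\|g_j\|\le\kappa_j$, and $p_j$ is critical by (5). $\square$

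Theorem 3 needs two further lemmas, proved in Appendices B and C.

**Lemma 2.** *Let $T(s)=s-\alpha(s)\nabla F(s)$ on $\Omega$, where $\alpha$ is either $1/M$ or a positive constant.*

*(i) The set of starting points whose orbit reaches a sensor is null.*

*(ii) Let $\bar s\in\Omega$ be critical, and suppose that $I-\alpha(\bar s)\nabla^2F(\bar s)$ has an eigenvalue of modulus greater than one. Then the set of starting points whose orbit converges to $\bar s$ is null.*

**Lemma 3.** *Suppose that the sensors affinely span $\mathbb R^n$. For almost every $t$, the Hessian of $F$ is nonsingular at every critical point in $\Omega$, and $\|g_j\|\ne|\kappa_j|$ for every $j$.*

**Proof of Theorem 3.** Part (i) is Lemma 2(i). For (ii), take $t$ as in Lemma 3. The critical points in $\Omega$ are isolated, hence countable. By Lemma 2, after discarding a null set of starts, no run converges to one at which the Hessian has a negative eigenvalue. By Theorem 2, a remaining run that does not tend to infinity converges to a critical point $\bar s$.

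If $\bar s\in\Omega$, then $\nabla^2F(\bar s)\succ0$, so $\bar s$ is a strict local minimizer. By Theorem 1,
$$\nabla^2F(\bar s)\preceq(4W-\rho+B(\bar s))I\prec2M(\bar s)I.$$
Thus the Jacobian $I-\nabla^2F(\bar s)/M(\bar s)$ of the iteration has norm less than one, which gives the linear rate.

If $\bar s=p_j$, then (5) and $\|g_j\|\ne|\kappa_j|$ force $\kappa_j>\|g_j\|$. Hence
$$F(p_j+\delta)\ge F(p_j)+(\kappa_j-\|g_j\|)\|\delta\|+o(\|\delta\|),$$
so $p_j$ is a strict local minimizer. It is a fixed point of G-FP, and Proposition 2 gives the linear rate. $\square$

**Corollary 1.** *Consider (LS) with $d_i\ge0$, and suppose that (1) holds. Then FP is well-defined from almost every start, and every well-defined FP run is a G-FP run. Thus Theorems 2 and 3 apply to it. In addition, for every $K\ge1$,*
$$\min_{0\le k<K}\|\nabla F(s^k)\|^2\le\frac{24(N-1)F(s^0)}{(1-\|\bar\nu\|)^2K}.$$

**Proof.** By (4), all $\kappa_j\le0$, so $M\equiv2(N-1)$. By Theorem 2, step $k$ decreases $F$ by at least $\rho\|\nabla F(s^k)\|^2/(8(N-1)^2)$. Sum over $k$, and use $F\ge0$ and the bound on $\rho$ in Theorem 1. $\square$

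By the triangle inequality, (1) holds for noise-free data. It also holds at any noise level if each delay is estimated within its physically possible range $|d_i|\le D_{1i}$.

## 5. Failure analysis of FP

In this section $F$ is the objective of (LS). We say that a run *oscillates* if it neither converges nor tends to infinity.

### 5.1. Sharpness of the threshold and of the step-size

**Theorem 4.**

*(i) For any array, if $d_i\ge D_{1i}$ for all $i\ge2$, then $p_1$ is the global minimizer and the only critical point of $F$. G-FP converges to it from every start.*

*(ii) If all these inequalities are strict, then every well-defined FP run is bounded and oscillates. The same is true with any other constant step-size.*

*(iii) Let $N\ge n+1$ and $\alpha>1/(2(N-1))$. There are an affinely spanning array and noise-free data, with all $d_i>0$, for which gradient descent with step-size $\alpha$ converges to the source only from a null set of starts.*

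For example, take $d_i=(1+\varepsilon)D_{1i}$. At $\varepsilon=0$ every well-defined FP run converges, and for $\varepsilon>0$ none does. So the right-hand side of (1) cannot be increased for any array. We do not claim that FP fails on all data that violate (1).

**Proof.** (i) The triangle inequality gives $f_i\le D_{1i}-d_i\le0$, and the first inequality is an equality at $p_1$. So $p_1$ is a global minimizer.

Let $s\ne p_1$ and $\zeta\in\partial F(s)$. Then $\zeta=\sum_{i\ge2}f_i(u_i-u_1)$. If $s=p_j$, this holds with some unit vector in place of $u_j$, by (5) and $\kappa_j=f_j(p_j)<0$. Therefore
$$u_1^T\zeta=\frac12\sum_{i\ge2}|f_i|\,\|u_i-u_1\|^2. \tag{7}$$
Some sensor $p_i$ lies off the line through $p_1$ and $s$. For this sensor, $f_i<0$ and $u_i\ne u_1$. Hence $u_1^T\zeta>0$, and $s$ is not critical.

Put $S=\sum_{i\ge2}(d_i+D_{1i})$, which bounds $\sum_i|f_i|$. Then $\|\zeta\|\le2S$. Also, (7) and the Cauchy–Schwarz inequality give $\|\zeta\|^2\le2S\,u_1^T\zeta$. For any step-size $\alpha>0$ we obtain
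$$r_1(s-\alpha\zeta)^2\le r_1(s)^2-2\alpha\big(r_1(s)-\alpha S\big)u_1^T\zeta.$$
So a step has length at most $2\alpha S$, and it does not increase $r_1$ when $r_1\ge\alpha S$. As $\xi(p_1)=0$, all runs with bounded step-sizes are bounded. Theorem 2 now shows that G-FP converges to $p_1$.

(ii) Boundedness was just shown. If a run with a constant step-size converged, then $\nabla F(s^k)\to0$. Its limit would be critical, and so equal to $p_1$. But $|f_i|\ge d_i-D_{1i}>0$ everywhere, and as $s\to p_1$ the vectors $u_i$, $i\ge2$, tend to the vectors $-\nu_{1i}$, which are not all equal. So (7) is bounded away from zero near $p_1$, a contradiction.

(iii) Fix a unit vector $v$. Put the source at $0$, let $p_1=-v$, and place $p_2,\dots,p_N$ near $2v$ so that the array affinely spans $\mathbb R^n$. Then $d_i>0$, and
$$\nabla^2F(0)=\sum_{i\ge2}(u_i-u_1)(u_i-u_1)^T$$
can be made arbitrarily close to $4(N-1)vv^T$. Since $4(N-1)\alpha>2$, the matrix $I-\alpha\nabla^2F(0)$ then has an eigenvalue below $-1$. Apply Lemma 2. $\square$

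### 5.2. The probability of failure

Let $t_i=r_i(x)+t_0+\epsilon_i$, where $x$ is the source, $t_0$ is the emission time, and the $\epsilon_i$ are independent $\mathrm{Normal}(0,\sigma^2)$ variables. We run FP with the sensor of first arrival as the reference.

**Theorem 5.** *Fix the array, and let $x$, $s^0$ and $\epsilon$ be independent. Suppose that $s^0$ has a density, and that $x$ has a bounded density that is bounded below by a positive constant near some sensor. Then there are $c_1,c_2>0$ such that, for all sufficiently small $\sigma>0$,*
$$c_1\sigma^n\le\mathbb P(\text{FP oscillates})\le c_2\sigma^n.$$

**Proof.** By Lemma 2(i), the run is almost surely well-defined. By Corollary 1, oscillation with reference $j$ requires
$$\sum_{i\ne j}(\epsilon_i-\epsilon_j)>\Delta_j(x),\qquad \Delta_j(x)=\sum_{i\ne j}\big(D_{ij}+r_j(x)-r_i(x)\big).$$
Along each ray from $p_j$, the function $\Delta_j$ starts at zero and is concave and non-decreasing. It is positive on the unit sphere about $p_j$, because no line contains all the sensors. So there is $a>0$ with $\Delta_j\ge a\min\{r_j,1\}$ for all $j$. The noise sum is centered Gaussian with variance $N(N-1)\sigma^2$. Therefore
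$$\mathbb P(\text{FP oscillates}\mid x)\le\sum_{j=1}^N\exp\Big(-\frac{a^2\min\{r_j(x),1\}^2}{2N(N-1)\sigma^2}\Big). \tag{8}$$
Integrating against the bounded density of $x$ gives the upper bound.

For the lower bound, let $p_j$ be a sensor near which the density is bounded below. Consider the event that $r_j(x)\le\sigma$ and $\epsilon_i-\epsilon_j>2\sigma$ for all $i\ne j$. The second condition has a positive probability that does not depend on $\sigma$, so the event has probability at least $c_1\sigma^n$. On this event,
$$t_i-t_j\ge D_{ij}-2r_j(x)+\epsilon_i-\epsilon_j>D_{ij}\qquad(i\ne j).$$
Thus $j$ is the reference, and Theorem 4(ii) applies. $\square$

**Remark 3.** By (8), at small noise oscillation is unlikely unless the source is within a distance of order $\sigma$ from a sensor. This is consistent with [1, Table 4] for $N=15$ and $\sigma=0.1$. FP ends above T-NAM in the near-field geometry (0.1912 against 0.1862), where the source may fall next to a sensor. The two agree on circular arrays, where it cannot. We have not repeated those experiments.

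## 6. Conclusion

For non-collinear arrays, the TDoA least squares objective is a smooth convex function of curvature strictly below $4(N-1)$, plus a signed sum of distances. This accounts for the FP step-size, and shows that with a first-arrival reference FP can oscillate only if the kink at the reference is convex. One Weiszfeld-type term removes this failure. The resulting single-loop method has the guarantee of T-NAM for every positive definite weighting. For affinely spanning arrays, its bounded runs generically converge linearly to strict local minimizers. These results do not assert global optimality, and they exclude divergence to infinity in general only after an iterate has a value below $F_\infty$.

## Appendix A. Proof of Lemma 1

Put $\omega=r_i+r_j-D_{ij}$ and $E=\omega^2/2$. The triangle inequality gives $0\le\omega\le2\min\{r_i,r_j\}$. Direct expansion gives
$$h_{ij}+E=r_i^2+r_j^2+\tfrac12D_{ij}^2,$$
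and the right-hand side is a quadratic with Hessian $4I$. The gradient $\nabla E=\omega(u_i+u_j)$ tends to zero at $p_i$ and $p_j$, and $0\le E\le2\min\{r_i,r_j\}^2$. So $E$ and $h_{ij}$ are continuously differentiable on $\mathbb R^n$.

Let $s\in\Omega$, let $v$ be a unit vector, and put $a=u_i^Tv$ and $b=u_j^Tv$. Then
$$v^T\nabla^2E\,v=(a+b)^2+\frac\omega{r_i}(1-a^2)+\frac\omega{r_j}(1-b^2). \tag{A.1}$$
This is non-negative and at most
$$(a+b)^2+2(1-a^2)+2(1-b^2)=4-(a-b)^2.$$
Hence $0\preceq\nabla^2h_{ij}\preceq4I$. Integrating along segments in $\Omega$ and using continuity, we find that $\nabla h_{ij}$ is monotone and 4-Lipschitz on $\mathbb R^n$.

For the refined bound put $z=\|u_i+u_j\|$, and assume that $z>0$. The law of cosines gives
$$r_ir_jz^2=(r_i+r_j)^2-D_{ij}^2\le2\omega(r_i+r_j),$$
that is, $\omega/r_i+\omega/r_j\ge z^2/2$. By symmetry we may assume that $1-a^2\le1-b^2$. Then (A.1) is at least $v^TAv$, where
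$$A=(u_i+u_j)(u_i+u_j)^T+\tfrac{z^2}2(I-u_iu_i^T).$$
On a plane containing $u_i$ and $u_j$, the matrix $A$ has trace $3z^2/2$. Since $u_i^T(u_i+u_j)=z^2/2$, its determinant there is $z^6/8$. Both eigenvalues are therefore at least the quotient $z^4/12$. On the orthogonal complement the eigenvalue is $z^2/2\ge z^4/12$. This proves the Hessian bound.

Finally, $r_j$ is convex and $\nabla r_j(p_i)=-\nu_{ij}$. Monotonicity of its gradient gives $(u_j+\nu_{ij})^Tu_i\ge0$, which is equivalent to $\|u_i+u_j\|\ge\|u_i-\nu_{ij}\|$. $\square$

## Appendix B. Proof of Lemma 2

Let $U(s)$ be the matrix with rows $u_i(s)^T$, and let $e=Q(r(s)-t)$. On $\Omega$,
$$\nabla F=U^Te,\qquad \nabla^2F=U^TQU+\sum_i\frac{e_i}{r_i}(I-u_iu_i^T). \tag{B.1}$$
As $\|s\|\to\infty$, the vector $e$ stays bounded and $u_i-u_j\to0$. So $\nabla F$ and $\nabla^2F$ tend to zero, while $\alpha$ and $\nabla\alpha$ stay bounded. Thus the Jacobian $T'(s)$ tends to $I$.

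The function $\det T'$ is therefore analytic and not identically zero on the connected set $\Omega$, so its zero set is null. The complement of this set is covered by countably many open sets on which $T$ is a diffeomorphism. Hence preimages of null sets under $T$ are null. Applying this repeatedly to the set of sensors proves (i).

For (ii), the matrix $J=T'(\bar s)=I-\alpha(\bar s)\nabla^2F(\bar s)$ is symmetric. Let $X$ be the span of its eigenvectors with eigenvalues of modulus greater than one, and let $1+4\eta$ be the smallest such modulus. Choose a closed ball $V\subset\Omega$ about $\bar s$ on which $\|T'-J\|\le\eta$. Let $\Lambda$ be the compact set of points whose entire orbit stays in $V$.

Write the difference of two points of $V$ as $y+y'$, with $y\in X$ and $y'\perp X$. Write the difference of their images in the same way as $y_++y_+'$. If $\|y'\|\le\|y\|$, then
$$\|y_+\|\ge(1+2\eta)\|y\|\ge\|y_+'\|.$$
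So if two distinct points of $\Lambda$ differed by a vector in $X$, their orbits would separate geometrically inside $V$, which is impossible. Hence $\Lambda$ meets each translate of $X$ at most once, and it is null by Fubini's theorem. An orbit that converges to $\bar s$ starts in $\bigcup_kT^{-k}(\Lambda)$, which is null. $\square$

## Appendix C. Proof of Lemma 3

We use (B.1). For fixed $s$, the vector $e$ ranges over all of $\mathbf 1^\perp$ as $t$ varies.

*The sensors.* At $s=p_j$ we have $e_j=\kappa_j$ and $g_j=\sum_{i\ne j}e_iu_i(p_j)$. So $\|g_j\|^2-\kappa_j^2$ is a polynomial in $t$. Choose $i,l\ne j$ with $u_i(p_j)\ne u_l(p_j)$. The polynomial is positive when $e_i=1$, $e_l=-1$ and the other entries vanish. Its zero set is therefore null.

*The rank of $QU$.* Let $s\in\Omega$. A vector $v$ lies in $\ker QU$ exactly when $u_i^Tv$ has a common value $\gamma$ for all $i$. If $v\ne0$, then $\gamma\ne0$, since otherwise the sensors would lie in a hyperplane. So the linear map $v\mapsto\gamma$ is injective on the kernel, and $QU$ has rank $n$ or $n-1$. Let $Z\subset\Omega$ be the set where the rank is $n-1$.

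For $s\in Z$, take a unit vector $v$ in the kernel. Then $|\gamma|<1$, since the sensors are not collinear. Write $s=\sum_i\lambda_ip_i$ with $\sum_i\lambda_i=1$, and put $\hat e_i=\lambda_ir_i$. Then $U^T\hat e=0$, and multiplying by $v^T$ gives $\gamma\sum_i\hat e_i=0$. Thus
$$U^T\hat e=0,\qquad\sum_i\hat e_i=0,\qquad\sum_i\hat e_i/r_i=1. \tag{C.1}$$
The middle identity cannot hold with all $\lambda_i\ge0$, so $Z$ misses the convex hull of the sensors. Hence $Z$ is the zero set of the analytic function $\det(U^TQU)$, which does not vanish identically. It is null and semi-algebraic, so $\dim Z\le n-1$.

*Degenerate data for a fixed point $s\in\Omega$.* The data $t$ for which $s$ is critical form an affine space $\mathcal A_s$ of dimension $N-\operatorname{rank}(QU)$. We claim that the polynomial $t\mapsto\det\nabla^2F(s)$ does not vanish identically on $\mathcal A_s$.

If $s\notin Z$, take $e=0$. If $s\in Z$, take $e=\tau\hat e$, which (C.1) permits. The Hessian is then $U^TQU+\tau H$, where $v^THv=1-\gamma^2>0$ by (C.1). Since $U^TQU$ is positive semi-definite with kernel spanned by $v$, this matrix is positive definite for small $\tau>0$. The claim follows.

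*Counting dimensions.* Let $\mathcal D$ be the semi-algebraic set of pairs $(s,t)\in\Omega\times\mathbb R^N$ with $\nabla F(s)=0$ and $\det\nabla^2F(s)=0$. By the claim, its fibers have dimension at most $N-n-1$ over $\Omega\setminus Z$, and at most $N-n$ over $Z$. The dimension of a semi-algebraic set is at most that of its base plus the largest dimension of a fiber, and projections do not increase dimension [17]. Therefore
$$\dim\mathcal D\le\max\{n+(N-n-1),\ (n-1)+(N-n)\}=N-1,$$
and the projection of $\mathcal D$ onto the data space $\mathbb R^N$ is null. $\square$
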